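# Learning, Evolution and the Index of Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins (1997) showed that if fast learners compete with fixed strategies under the replicator dynamics, play converges in $2\times2$ games and in Shapley's $3\times3$ game. We treat generic finite $N$-player games by admitting every rule that responds to at most $\max\{5,N+1\}$ observed actions of opponents or peers. Along any interior orbit on which learning remains uniformly convergent, play converges to a Nash equilibrium. The equilibria so reached from a set of initial states of positive measure are exactly those of index $+1$, and each of them attracts an open set. When rules use at most one observation, no assumption on learning is needed. Hopkins's original population then converges from every interior state in $n\times n$ versions of Shapley's game and in all nearby games. With all one-observation rules present, the same holds in every two-player game with a unique correlated equilibrium.

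# 1 Introduction

Selection among fixed strategies is poor at finding mixed equilibria. When each player is drawn from a separate population, the linearisation of the replicator dynamics at a completely mixed equilibrium has zero trace, and the equilibrium is never asymptotically stable. Hopkins (1997) found that a little learning can repair this. He added one type of agent, who replies optimally to her last opponent, and let learning reach its limit within each generation. Play then converges in all $2\times2$ games and in the game of Shapley (1964), and he indicated the same for two games of the rock-scissors-paper kind. His proofs use the particular payoffs of these games. They leave open whether learning and evolution together lead to equilibrium in general, and if so, to which equilibrium.

We keep his two time scales and his selection equation, and enlarge the set of types. A type is now a rule which observes a few randomly drawn agents, from any population, and acts on what they last did. The list of rules is finite and makes no reference to payoffs. There are three findings.

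First, take a generic game with $N$ players, and let all rules with at most $N+1$ observations be present. Then selection produces neither cycles nor chaos so long as the learning process stays uniformly convergent. The population converges and its play tends to a Nash equilibrium (Proposition 1).

Second, with five observations we can say which equilibria are reached. In any finite game, each regular equilibrium of index $+1$ attracts play from an open set of initial states. On that set the convergence of learning is proved, not assumed. A regular equilibrium of index $-1$ is reached, with learning uniformly convergent, only from a null set (Proposition 2). This extends Hopkins's distinction between the stable and unstable mixed equilibria of $2\times2$ games to any number of players and strategies. In particular, in every generic game there is an open set of states from which play converges to Nash equilibrium.

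Third, when rules use at most one observation, learning converges at every interior state and we obtain global results. Hopkins's own population converges in all games close to an $n\times n$ Shapley game (Proposition 3). It also converges in cyclic $2\times2$ games in discrete time if background fitness is large, which he expected but did not prove (Proposition 4). It can fail in a $3\times3$ zero-sum game. Once all one-observation rules are present, however, there is convergence in every two-player or polymatrix game with a unique correlated equilibrium (Proposition 5).

The closest general stability results choose the dynamic to suit the game. Hofbauer (2003) stated that in generic two-player games the equilibria which are stable under *some* myopic adjustment dynamic are those of index $+1$. Necessity follows from Demichelis and Ritzberger (2003), and Du (2026) proves sufficiency for generic symmetric two-player games. Following Shamma and Arslan (2005), Toonsi and Shamma (2025) design, for each regular completely mixed equilibrium, a higher-order replicator dynamic which stabilises it locally. Here a single system serves all games of a given size, and payoffs enter it only as fitness.

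The model also has a formal relative in the theory of regret, where one puts weights on a family of maps and plays a fixed point of their average (Stoltz and Lugosi, 2007; Gordon et al., 2008). Zhang et al. (2025) apply this to affine maps of the whole strategy profile. Kakade and Foster (2008) use fixed points of a forecasting problem to keep play near Nash equilibrium in most periods. Those results concern time averages or frequencies. The results below concern the convergence of play itself.

# 2 Learning and Selection

There are $N\ge2$ infinite populations, randomly matched to play a finite game. Population $i$ has strategy set $A_i$. These sets are disjoint and their union is $A$. *Play* is a point $z=(z_1,\dots,z_N)$ of $X=\prod_i\Delta(A_i)\subset\mathbf R^A$. The expected payoff to strategy $a$ is $U_a(z)$. These payoffs form a vector $U(z)\in\mathbf R^A$, whose $i$th block $U_i(z)$ is multilinear in the $z_j$ with $j\ne i$. We write $e_a$ for a unit vector.

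A *rule* for population $i$ with $l$ observations consists of a list of populations $(j_1,\dots,j_l)$, which may include $i$, and a map
$$\varphi:A_{j_1}\times\dots\times A_{j_l}\to\Delta(A_i).$$
In each subperiod an agent with this rule draws one individual independently from each listed population. She sees what they did in the previous subperiod and applies $\varphi$. If previous play was $z$, the agents with rule $r$ play a distribution $p_r(z)$, which is polynomial in $z$.

A rule is *deterministic* if $\varphi$ takes pure values. The deterministic rules with $l=0$ are the *fixed types*, and we label them by their strategies. Hopkins's learner has $l=1$, observes the other population, and takes $\varphi$ to be a best reply.

Each population has a finite set of rules $R_i$, which always contains the fixed types. The rules are *complete of order $k$* if each $R_i$ contains all deterministic rules with at most $k$ observations. The *state* is the vector of shares $x\in\Sigma=\prod_i\Delta(R_i)$. It is *interior* if all shares are positive. Within a generation $x$ is constant and play follows the learning process
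$$z(s+1)=F_x(z(s)),\qquad F_x(z)_i=\sum_{r\in R_i}x_rp_r(z).\tag{1}$$

Let $L$ be the set of states at which learning converges, in the following sense. The map $F_x$ has a fixed point $z(x)$ which attracts every point of $X$, and its derivative $K$ there, acting on the tangent space of $X$, has spectral radius below one. On $L$ it does not matter how a generation begins its learning. Part (b) of the first lemma is essentially Hopkins's Lemmas 1 and 2; see also Heller and Mohlin (2018).

**Lemma 1** *(a) $L$ is open in $\Sigma$. Near any point of $L$, the function $z(x)$ extends smoothly to the affine hull of $\Sigma$, as the locally unique solution of $z=F_x(z)$.*

*(b) If no rule uses more than one observation, $L$ contains every state in which each population has a positive share of fixed types.*

**Proof:** (a) Let $x\in L$. The implicit function theorem gives the extension. Choose a norm with $\|K\|<1$. For all $y$ near $x$, $F_y$ contracts a small closed ball about $z(x)$ into its interior. By compactness, some iterate of $F_x$ sends all of $X$ into the interior of this ball. The same iterate of $F_y$ does so too if $y\in\Sigma$ is near $x$. Hence $y\in L$.

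(b) In the norm $\max_i\|z_i\|_1$, the Lipschitz constant of $F_x$ is at most the largest share of non-fixed types in any population. $\square$

As in Hopkins (1997), fitness is the payoff at the limit of learning. The excess payoff of rule $r\in R_i$ is $g_r(z)=(p_r(z)-z_i)\cdot U_i(z)$, and selection on $L$ follows
$$\dot x_r=x_r\,g_r(z(x)).\tag{2}$$
The discrete time version, with background fitness $C$, is
$$x_r(t+1)=x_r(t)\left(1+\frac{g_r(z)}{C+z_i\cdot U_i(z)}\right),\qquad z=z(x(t)).\tag{3}$$
We use (2) unless we say otherwise, and write $z(t)$ for $z(x(t))$.

An orbit which starts at an interior state remains interior. If it is defined for all $t\ge0$ and its play converges, the limit is a Nash equilibrium, since otherwise the share of some fixed type would grow without bound. An interior orbit is *proper* if it stays in a compact subset of $L$ for all $t\ge0$. This is what we mean by learning remaining uniformly convergent.

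Our Liapunov functions are relative entropies, as is usual for the replicator dynamics (Hofbauer and Sigmund, 1988). Take a state $y$ and weights $\lambda_i>0$, equal to one unless specified, and put
$$H_y(x)=\sum_i\lambda_i\sum_{r\in R_i}y_r\log\frac{y_r}{x_r}\ge0,\qquad \Gamma_y(z)=\sum_i\lambda_i\,(F_y(z)_i-z_i)\cdot U_i(z).$$
Along an interior orbit,
$$\frac{d}{dt}H_y(x(t))=-\Gamma_y(z(t)).\tag{4}$$
The state $y$ is only a benchmark and need not lie in $L$.

The next lemma supplies a large stock of benchmarks. It adapts the proportional imitation rule of Schlag (1998). Let $W(z)$ be the block diagonal matrix with blocks $\operatorname{diag}(z_i)-z_iz_i^{\top}$. It is symmetric and positive semidefinite.

**Lemma 2** *Let the rules be complete of order $m+2$, and let $v:X\to\mathbf R^A$ be a polynomial map of degree at most $m$. For small $\delta\ge0$ there are states $y(\delta)$, continuous in $\delta$, such that*
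$$F_{y(\delta)}(z)=z+\delta W(z)v(z).\tag{5}$$
*The state $y(0)$ depends on $m$ but not on $v$. It gives positive weight to every deterministic rule which observes two peers and $m$ further agents and always copies one of the two peers.*

**Proof:** The vector $z/N$ is a probability distribution on $A$, and on $X$ we can write $v_a$ as a homogeneous polynomial of degree $m$ in $z/N$. Thus $v_a(z)=\mathrm E\,\gamma_a(\sigma)$ for some function $\gamma_a$ on $A^m$, where $\sigma$ consists of $m$ independent draws from $z/N$.

Draw a deterministic rule for population $i$ as follows. Its list is $(i,i,j_1,\dots,j_m)$, with the $j$'s independent and uniform. Independently for each argument, $\varphi(a,b,\sigma)$ equals $a$ with probability
$$\tfrac12\bigl(1+\delta(\gamma_a(\sigma)-\gamma_b(\sigma))\bigr),$$
and equals $b$ otherwise. Let $y(\delta)_i$ be the law of this rule. Counting both orders of the two peers, $a$ is played with probability
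$$z_a^2+\sum_{b\in A_i\setminus\{a\}}z_az_b\bigl(1+\delta(v_a-v_b)\bigr)=z_a+\delta\,(W(z)v)_a.$$
The remaining claims are clear from the construction. $\square$

# 3 Equilibrium

Let $z^*$ be a Nash equilibrium with supports $S_i$, and let $S=\bigcup_iS_i$. Let $T$ be the space of vectors in $\mathbf R^A$ which vanish outside $S$ and sum to zero on each $S_i$. Let $\Pi$ be the orthogonal projection onto $T$, and put
$$J=\Pi\,DU(z^*)|_T.$$
The equilibrium is *quasi-strict* if every best reply to it is in $S$. It is *regular* if, in addition, $J$ is invertible. Its *index* is then the sign of $\det(-J)$, taken to be $+1$ if $T=\{0\}$.

Call a game *generic* if all its equilibria are regular, and the same is true of every game obtained by deleting strategies. This holds outside a closed null set of payoffs (Harsanyi, 1973). A generic game has finitely many equilibria, and their indices sum to $+1$ (Ritzberger, 1994).

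Given a quasi-strict $z^*$, we measure the distance from it by
$$\xi=z-z^*,\qquad \omega(z)=\sum_{a\notin S}z_a,\qquad \rho(z)=|\xi|^2+\omega(z).$$
On $X$ we have $\omega=O(|\xi|)$ and $\xi=\Pi\xi+O(\omega)$. Also, for certain constants $\ell_a>0$,
$$(z_i^*-z_i)\cdot U_i(z^*)=\sum_{a\in A_i\setminus S_i}\ell_az_a.\tag{6}$$

A rule $r\in R_i$ is *neutral* if $p_r(z^*)$ is supported in $S_i$. Such a rule plays in $S_i$ whenever all its observations are in $S$. So $p_r(z)$ puts weight $O(\omega)$ outside $S_i$. By (6), $g_r(z^*)=0$ for neutral rules and $g_r(z^*)<0$ for all others.

If $F_x(z^*)=z^*$, every rule present in $x$ is neutral. In that case let $Q(x)$ be the block diagonal operator on $T$ with blocks
$$\sum_{r\in R_i}x_r\,(p_r(z^*)-z_i^*)(p_r(z^*)-z_i^*)^{\top}.$$
It is positive definite if all the fixed types in $S$ are present in $x$.

One equilibrium typically corresponds to a continuum of rest points, so convergence of the state needs an argument. Call a state $\mu$, together with weights $\lambda_i$, a *certificate* for $z^*$ if $F_\mu(z^*)=z^*$, all fixed types in $S$ are present in $\mu$, and for some $c>0$
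$$\Gamma_\mu(z)\ge c\,\rho(z).\tag{7}$$
The certificate is *global* if (7) holds on all of $X$, and *local* if it holds for $z\in X$ near $z^*$.

**Lemma 3** *Let $z^*$ be quasi-strict, and take an interior orbit of (2) defined for all $t\ge0$. Suppose either that $z^*$ has a global certificate, or that it has a local certificate and $z(t)\to z^*$. Then $x(t)$ converges to a state $\hat x$ with $F_{\hat x}(z^*)=z^*$, in which all fixed types in $S$ are present. With a global certificate, the same holds for (3) whenever $C$ exceeds a bound independent of the orbit.*

**Proof:** Let $y$ be any state with $F_y(z^*)=z^*$. Then $F_y(z)-z=O(|\xi|)$, and $\omega(F_y(z))=O(\omega(z))$ by neutrality. Writing $U(z)=U(z^*)+O(|\xi|)$ and using (6), we find
$$(F_y(z)_i-z_i)\cdot U_i(z)=O(\rho(z))\quad\text{for each }i.\tag{8}$$

By (4) and (7), $H_\mu(x(t))$ is eventually nonincreasing and $\int_0^\infty\rho(z(t))\,dt<\infty$. As $H_\mu$ is bounded along the orbit, each rule present in $\mu$ has a share bounded away from zero. Choose $t_n\to\infty$ such that $z(t_n)\to z^*$ and $x(t_n)$ tends to some $\hat x$. Then $F_{\hat x}(z^*)=z^*$. By (4) and (8), $H_{\hat x}(x(t))$ has an absolutely integrable derivative, so it has a limit. Along $t_n$ it tends to zero. Hence $x(t)\to\hat x$.

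For (3), note that $g_r^2=O(\rho)$ for neutral rules. Expanding the logarithm and using (8) gives, for $y$ as above and large $C$,
$$H_y(x(t+1))-H_y(x(t))=-\frac{\Gamma_y(z(t))}{C}+O\!\left(\frac{\rho(z(t))}{C^2}\right).$$
The implied constant does not depend on $C$ or on the orbit. For $y=\mu$ and $C$ large, the right side is at most $-c\rho/(2C)$. The argument now goes through with sums in place of integrals. $\square$

**Lemma 4** *If the rules are complete of order 3, every regular equilibrium has a local certificate.*

**Proof:** Apply Lemma 2 to $v(z)=DU(z^*)\xi$ with some small $\delta>0$. Identify $z^*$ with the state made up of fixed types in those proportions, and put $\mu=(1-\eta)y(\delta)+\eta z^*$. Then $F_\mu(z^*)=z^*$ and
$$\Gamma_\mu(z)=(1-\eta)\delta\,U(z)\cdot W(z)v(z)-\eta\,\xi\cdot U(z).$$
We have $U(z)=U(z^*)+v+O(|\xi|^2)$ and $W(z)U(z^*)=O(\omega)$. So
$$U\cdot Wv=v\cdot W(z^*)v+O(|\xi|\rho).$$
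The matrix $W(z^*)$ is positive definite on $T$ and zero on $T^\perp$. Moreover $\Pi v=J\Pi\xi+O(\omega)$, with $J$ invertible. Hence $U\cdot Wv\ge c_1|\xi|^2-O(|\xi|\rho)$ for some $c_1>0$. By (6), $-\xi\cdot U(z)\ge c_2\omega-c_3|\xi|^2$ for some $c_2,c_3>0$. Choose $\eta>0$ with $\eta c_3<(1-\eta)\delta c_1$. Then (7) holds near $z^*$. $\square$

Hopkins's proof for Shapley's game rests on the product of the learners' shares always increasing. With enough rules present, a function of the same kind exists in every game.

**Proposition 1** *Let the game be generic and the rules complete of order $N+1$. Then every proper orbit converges to a rest point, and its play converges to a Nash equilibrium.*

**Proof:** Apply Lemma 2 to $v=U$, which has degree $N-1$. For small $\delta>0$,
$$\Gamma_{y(\delta)}(z)=\delta\,U\cdot WU=\delta\sum_i\sum_{a\in A_i}z_a\bigl(U_a(z)-z_i\cdot U_i(z)\bigr)^2\ge0.$$
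By (4), this function is integrable along the orbit. On a compact subset of $L$ the derivative of $z(x)$ is bounded, so $z(t)$ is Lipschitz in $t$. Therefore $\Gamma_{y(\delta)}(z(t))\to0$.

Each zero of $\Gamma_{y(\delta)}$ is an equilibrium of the game restricted to its own support. By genericity there are finitely many zeros. Since $z(t)$ is continuous, it converges to one of them, say $z^*$. As the limit of play on an interior orbit, $z^*$ is a Nash equilibrium, and it is regular. By Lemmas 3 and 4, $x(t)$ converges to a state $\hat x$ with $F_{\hat x}(z^*)=z^*$. This state lies in $L$ and contains only neutral rules, so it is a rest point. $\square$

To find out which equilibria are reached, we linearise. Selection by itself would move play according to the matrix $QJ$, which has zero trace. Learning multiplies it by $(I-K)^{-1}$. This factor can change the trace, but it cannot change the sign of the determinant.

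**Lemma 5** *Let $z^*$ be regular. Let $\hat x\in L$ have $z(\hat x)=z^*$ and $Q=Q(\hat x)$ positive definite. Then $K$ maps $T$ into itself. Define*
$$M=(I-K)^{-1}QJ\quad\text{on }T.$$
*(a) If all eigenvalues of $M$ have negative real part, then $\hat x$ is Liapunov stable, and play converges exponentially to $z^*$ from all nearby states.*

*(b) If $M$ has a positive eigenvalue, so does the Jacobian of (2) at $\hat x$.*

**Proof:** The rules present in $\hat x$ are neutral, so $F_{\hat x}$ preserves the face of $X$ spanned by $S$. Hence $KT\subset T$.

Work in the affine hull of $\Sigma$, near $\hat x$. Let $b$ be the vector of shares of the non-neutral rules, let $h=\Pi(F_x(z^*)-z^*)$, and put $\zeta=(h,b)$. The map $x\mapsto\zeta$ is affine. It is onto, because positive definiteness of $Q$ implies that the differences $p_r(z^*)-p_{r'}(z^*)$ between neutral rules of the same population span $T$. We may therefore take $\zeta$ as part of an affine coordinate system.

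Where $\zeta=0$ we have $F_x(z^*)=z^*$, so $z(x)=z^*$ and $\dot x=0$. It follows that
$$z(x)-z^*=O(|\zeta|),\qquad \dot x=O(|\zeta|),\qquad \dot\zeta=G(x)\zeta,\tag{9}$$
with $G$ continuous. The Jacobian at $\hat x$ has the eigenvalues of $G(\hat x)$, and otherwise only zeros.

We compute to first order at $\hat x$. For a non-neutral rule, $\dot b_r=g_r(z^*)b_r$. On $b=0$, the equation $z=F_x(z)$ gives $\xi=(I-K)^{-1}h\in T$. For a neutral rule and $\xi\in T$, the vector $p_r(z)-z_i$ is orthogonal to $U_i(z^*)$, and so $g_r=(p_r(z^*)-z_i^*)\cdot(J\xi)_i$. Thus on $b=0$,
$$\dot h_i=\sum_{r\in R_i}\hat x_r\,g_r\,(p_r(z^*)-z_i^*)=(QJ\xi)_i.$$
So $G(\hat x)$ is block triangular. One diagonal block is $QJ(I-K)^{-1}$, which is similar to $M$. The other is diagonal, with negative entries $g_r(z^*)$. This proves (b).

In case (a), $G(\hat x)$ has a strict quadratic Liapunov function, which also serves for $G(x)$ with $x$ near $\hat x$. So $\zeta$ decays exponentially while $x$ is near $\hat x$. By (9), the distance travelled by $x$ during that time is $O(|\zeta(0)|)$. An orbit which starts close enough therefore stays close for ever, and (9) gives the convergence of play. $\square$

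We also need a theorem of Sourour (1986). Let $Z$ be an invertible $d\times d$ matrix over a field, not a multiple of the identity. Let $\beta_j,\gamma_j$, for $1\le j\le d$, be elements of the field with $\prod_j\beta_j\gamma_j=\det Z$. Then $Z=DE$ for matrices $D$ and $E$ over that field, with eigenvalues $\beta_j$ and $\gamma_j$ respectively.

**Proposition 2** *Let $z^*$ be a regular equilibrium of any finite game, and let the rules be complete of order 5.*

*(a) If $z^*$ has index $+1$, there is a nonempty open set of interior states whose orbits are proper and whose play converges exponentially to $z^*$.*

*(b) If $z^*$ has index $-1$, the states whose orbits are proper and whose play converges to $z^*$ form a Lebesgue null set.*

**Proof:** (a) It is enough to find a state $\hat x$ to which Lemma 5(a) applies, since $L$ is open and every neighbourhood of $\hat x$ meets the interior of $\Sigma$. If $T=\{0\}$, the fixed types playing $z^*$ will do. Suppose then that $T\ne\{0\}$.

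Take $m=3$ in Lemma 2 and put $Q_0=Q(y(0))$. For distinct $a,b\in S_i$, consider the rule which copies the first peer, except that it plays $b$ when the peers played $(a,b)$. It is present in $y(0)$ and has $p_r(z^*)-z_i^*=z_a^*z_b^*(e_b-e_a)$. These vectors span $T$, so $Q_0$ is positive definite.

Since the index is $+1$, the matrix $-Q_0J$ has positive determinant. It has zero trace, because $Q_0$ is block diagonal and the diagonal blocks of $J$ vanish. So it is not a multiple of the identity. By Sourour's theorem,
$$-Q_0J=DE,$$
where $D$ and $E$ are real, $D$ has distinct positive eigenvalues, and $E$ has positive eigenvalues. In an orthonormal basis of $T$, write $D=Y\Lambda Y^{-1}$ with $\Lambda$ diagonal. Then $D=BP$, where $B=Y\Lambda Y^\top$ and $P=(YY^\top)^{-1}$ are symmetric and positive definite.

Extend $P$ to $\mathbf R^A$ by the identity on $T^\perp$. Let $W_*$ be the restriction of $W(z^*)$ to $T$, and let $B'=W_*^{-1}BW_*^{-1}$, extended by zero on $T^\perp$. Apply Lemma 2 to the cubic map
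$$v(z)=-B'W(z)P\xi,$$
and put $\hat x=(1-\eta)y(\delta)+\eta z^*$ with $\eta=\delta^{3/2}$. Then
$$F_{\hat x}(z)-z^*=(1-\eta)\bigl(I-\delta\,W(z)B'W(z)P\bigr)\xi.\tag{10}$$

We first check that learning converges. Write $\|u\|^2=u\cdot Pu$. The matrix $PW(z)B'W(z)P$ is positive semidefinite. Hence there is a constant $c$ such that, for all $z\in X$ and $u\in\mathbf R^A$,
$$\bigl\|(1-\eta)(I-\delta W(z)B'W(z)P)u\bigr\|^2\le(1-\delta^{3/2})^2(1+c\delta^2)\,\|u\|^2.$$
For small $\delta>0$ the factor on the right is below one. By (10), learning converges to $z^*$ from every point of $X$. The same inequality at $z=z^*$ gives $\|K\|<1$. So $\hat x\in L$.

We turn to selection. On $T$, (10) gives $K=(1-\eta)(I-\delta D)$. As $\delta\to0$, we have $(I-K)/\delta\to D$ and $Q(\hat x)\to Q_0$. Therefore
$$\delta M\longrightarrow D^{-1}Q_0J=-E.$$
For small $\delta$, all eigenvalues of $M$ have negative real part, and Lemma 5(a) applies.

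(b) By Lemmas 3 and 4, any such orbit converges to a rest point $\hat x\in L$ with $z(\hat x)=z^*$ and $Q(\hat x)$ positive definite. The spectral radius of $K$ is below one, so $\det(I-K)>0$ on $T$. Thus $\det(-M)$ has the sign of $\det(-J)$, which is negative. The polynomial $\det(sI-M)$ then has a positive root. By Lemma 5(b), the Jacobian at $\hat x$ has a positive eigenvalue.

Apply the centre-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. It gives an open neighbourhood of $\hat x$ in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighbourhoods cover all the rest points in question. Each orbit under consideration therefore lies, at some integer time, in one of countably many fixed null sets. The time-$n$ maps of the flow are local diffeomorphisms, so the preimages of these sets are null. $\square$

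Together the two propositions describe generic games when the rules are complete of order $\max\{5,N+1\}$. Almost every proper orbit leads to an equilibrium of index $+1$. There is at least one such equilibrium, and each attracts an open set of states.

# 4 Cyclic Games and Other Examples

Throughout this section no rule uses more than one observation. By Lemma 1(b), interior orbits are then defined for all time. Suppose that $z^*$ has a global certificate. By Lemma 3, every interior orbit converges to a state in which the fixed types in $S$ are present. That state is in $L$, so play converges to $z^*$. This holds for (2), and for (3) with all sufficiently large $C$. We summarise these conclusions by saying that $z^*$ is a *global attractor*.

Give each population $n\ge2$ strategies. A *cyclic game* has payoffs $U_i(z)=P_iz_{i+1}$, with indices taken modulo $N$, where the $P_i$ are permutation matrices and $P_1\cdots P_N$ is a cycle of length $n$. Shapley's game is the case $N=2$, $n=3$. The three-player game of Jordan (1993) is the case $N=3$, $n=2$.

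In a cyclic game, and in any game close to it, an agent's best reply to her last opponents depends only on the one from population $i+1$. So Hopkins's learner uses one observation and has $p_r(z)=P_iz_{i+1}$.

**Proposition 3** *Let all rules use at most one observation, and let each population contain Hopkins's learner. Then every game sufficiently close to a cyclic game has a completely mixed equilibrium which is a global attractor.*

**Proof:** Define $P$ on $\mathbf R^A$ by $(Pz)_i=P_iz_{i+1}$, and let $T$ be the tangent space of $X$. The matrix $P$ permutes the $Nn$ coordinates in a single cycle and preserves $T$. Its eigenvalues are the $Nn$th roots of unity. The eigenvector for $1$ is constant, and hence orthogonal to $T$. So
$$|P\xi|=|\xi|,\qquad \xi\cdot P\xi\le\cos\Bigl(\frac{2\pi}{Nn}\Bigr)|\xi|^2\qquad(\xi\in T).$$
Fix $\theta$ with $\cos(2\pi/(Nn))<\theta<1$.

Let the payoffs be within a small $\varepsilon$ of those of the cyclic game. Since $P$ is invertible on $T$, the implicit function theorem gives a completely mixed equilibrium $z^*$ near the uniform profile. Then $\Pi U(z)=P\xi+O(\varepsilon|\xi|)$ on all of $X$.

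Let $\mu$ give weight $\theta$ to each learner, and weights $z^*-\theta Pz^*$ to the fixed types. These are positive for small $\varepsilon$. Now $F_\mu(z)=z^*+\theta P\xi$, so
$$\Gamma_\mu(z)=(\theta P\xi-\xi)\cdot\Pi U(z)\ge\Bigl(\theta-\cos\frac{2\pi}{Nn}-O(\varepsilon)\Bigr)|\xi|^2.$$
For small $\varepsilon$ this is a global certificate. $\square$

With $N=2$ and no further rules, this is exactly Hopkins's model. His proof left open whether the learners eventually take over in Shapley's game, although his simulations suggested that in general they do not. Under (2), or under (3) with large $C$, Proposition 3 shows that they never do. Every fixed type has a positive limiting share.

His result for $2\times2$ games also survives the addition of further one-observation rules, and its main case extends to discrete time. Let $u_i$ be the frequency of the first strategy in population $i$. Let $d_i$ be the payoff advantage of that strategy. It is an affine function of $u_j$, $j\neq i$, with slope $a_i$.

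**Proposition 4** *In a $2\times2$ game, let all rules use at most one observation, and let each population contain Hopkins's learner. Then play under (2) converges to a Nash equilibrium from every interior state. If $a_1a_2<0$ and there is a completely mixed equilibrium, it is a global attractor. In particular, it attracts play under (3) for all large $C$.*

**Proof:** Consider the latter case first, and put $\xi_i=u_i-u_i^*$. Give each learner a small weight $\theta>0$, and choose the weights of the fixed types so that $F_\mu(z^*)=z^*$. With $\lambda_i=1/|a_i|$,
$$\Gamma_\mu=\sum_i\bigl(\theta\operatorname{sgn}(a_i)\,\xi_j-\xi_i\bigr)\operatorname{sgn}(a_i)\,\xi_j=\theta(\xi_1^2+\xi_2^2).$$
This is a global certificate.

In any other case, either $a_1a_2>0$ or some $d_i$ does not take both signs on $[0,1]$. Differentiate $z=F_x(z)$ along the orbit and collect the terms in $\dot u_i$. Since both fixed types are present, the result is $\dot u_i=q_id_i+\kappa_i\dot u_j$, with $q_i(t)>0$ and $|\kappa_i(t)|<1$. Hence
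$$\dot d_i=a_i\,\frac{q_jd_j+\kappa_jq_id_i}{1-\kappa_1\kappa_2}.$$
Multiplying the $d_i$ by positive integrating factors gives functions $D_i$ with $\dot D_i=a_i\beta_iD_j$, where $\beta_i(t)>0$.

If $D_j$ never changes sign, then $D_i$ is monotone. If $a_1a_2>0$, then $D_1D_2$ is strictly monotone unless both factors vanish identically. Either way, each $d_i$ eventually stops changing sign. From then on, one fixed type in each population does at least as well as every other rule, and the ratio of any share to its share is nonincreasing. So the state converges to a limit in which that type is present. This limit is in $L$, so play converges, necessarily to a Nash equilibrium. $\square$

Hopkins's learner alone is not enough for larger games. Consider the zero-sum game in which the first population receives
$$\begin{array}{|r|r|r|}\hline 1&-1&-2\\ \hline -1&1&3\\ \hline 2&-3&0\\ \hline\end{array}\tag{11}$$
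Its unique equilibrium has $z_1^*=z_2^*=(\frac12,\frac12,0)$. Let the only rules be the fixed types and the two learners. Each learner answers strategy 1 with strategy 3, and so has $g_r(z^*)=-\frac14$. The third fixed types have $g_r(z^*)=-\frac12$. Let $b$ be the total share of these four types, and let $y$ be the state of fixed types playing $z^*$.

Here $\Gamma_y=\omega/2$, which lies between $0$ and $b/2$. If $H_y$ starts small, it stays small, and then $\dot b\le-b/8$. So $b\to0$, while $H_y$ falls by at most $4b(0)$ in total. Convergence of play to $z^*$ would force $H_y\to0$. Play therefore fails to converge from the nonempty open set of interior states at which $H_y$ is small but exceeds $4b$.

The other one-observation rules remove this failure. Recall that a game is *polymatrix* if $U_i(z)=\sum_{j\ne i}U_{ij}z_j$ for some matrices $U_{ij}$. Every two-player game is of this form.

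**Proposition 5** *Let all rules use at most one observation, and let them be complete of order 1. If a polymatrix game has a unique correlated equilibrium, then its Nash equilibrium $z^*$ is a global attractor.*

The first half of the proof is the dual reduction argument of Myerson (1997). Viossat (2008) showed that a unique correlated equilibrium is quasi-strict. We repeat the argument because we need the dual variables themselves.

**Proof:** Form a matrix $Z$ with a column for each pure profile $s$, and a row for each ordered pair $(a,b)$ of distinct strategies of one population. The entry is $U_b(s)-U_a(s)$ if $s$ uses $a$, and zero otherwise. Correlated equilibria are the probability vectors $\pi$ with $Z\pi\le0$. By the theorem of Tucker (1956), valid for any real matrix, there are vectors $\pi,\alpha\ge0$ with
$$Z\pi\le0,\qquad Z^\top\alpha\ge0,\qquad \pi+Z^\top\alpha>0,\qquad \alpha-Z\pi>0,$$
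where the last two inequalities are strict in every component. Put
$$Y(z)=\sum_{(a,b)}\alpha_{ab}z_a(e_b-e_a),\qquad \Phi(z)=Y(z)\cdot U(z)=\sum_{(a,b)}\alpha_{ab}z_a\bigl(U_b(z)-U_a(z)\bigr).$$
Then $\Phi(z)$ is the expectation of $(Z^\top\alpha)_s$ when $s$ is drawn from $z$. In particular, $\Phi\ge0$.

Every term of $\Phi(z^*)$ is nonpositive, so $Z^\top\alpha$ vanishes on $\prod_iS_i$. Hence $\pi\ne0$, and by uniqueness $\pi$ is a multiple of the product distribution given by $z^*$. The strict inequalities now yield two facts. First, $Z^\top\alpha>0$ outside $\prod_iS_i$, so $\Phi\ge c\,\omega$ for some $c>0$. Second, $\alpha_{ab}>0$ whenever $b$ is a best reply to $z^*$.

By the second fact, the Markov chain on $A_i$ with rates $\alpha_{ab}$ has a single closed class, and this class contains all best replies to $z^*$. Let $\tilde z_i$ be its stationary distribution. Evaluate $\Phi$ where population $i$ plays $a$ and the others play $\tilde z$. By stationarity the terms of the other populations vanish, leaving
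$$\sum_b\alpha_{ab}\bigl(U_b(\tilde z)-U_a(\tilde z)\bigr)\ge0.$$
So the chain cannot leave the set of best replies to $\tilde z$, and that set must contain the closed class. Thus $\tilde z$ is a Nash equilibrium, and $\tilde z=z^*$. It follows that $Y(z^*)=0$ and that $z^*$ is quasi-strict.

If $Ju=0$ with $u\in T$, then $z^*+tu$ is an equilibrium for small $t$, because $U$ is linear. So $u=0$, and $J$ is invertible. Since $\Pi U(z)=J\Pi\xi+O(\omega)$, we obtain $|\xi|^2=O(|\Pi U(z)|^2+\omega)$ on $X$.

We claim that for small $\delta>0$, and then small $\varepsilon>0$, there is a state $\mu$ containing all fixed types in $S$ with
$$F_\mu(z)=z+\delta Y(z)+\varepsilon\,\Pi U(z).$$
Indeed, $z_i+\delta Y_i(z)$ is the play of a randomised rule which observes one peer. Whatever it sees, it plays each $b\in S_i$ with positive probability. It can therefore be written as a mixture of another such rule and the uniform distribution $\bar z_i$ on $S_i$, with some weight $2\eta>0$ on the latter. Assign half of this weight to fixed types. Divide the other half equally among the rules whose play is
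$$\bar z_i+(N-1)\frac{\varepsilon}{\eta}\,\Pi_iU_{ij}z_j,\qquad j\ne i,$$
where $\Pi_i$ is the $i$th block of $\Pi$. For small $\varepsilon$ these are randomised one-observation rules. Every randomised rule is a mixture of deterministic ones, which proves the claim.

Finally, $F_\mu(z^*)=z^*$ and $\Gamma_\mu=\delta\Phi+\varepsilon|\Pi U|^2$. By the estimates above, this is at least a positive multiple of $\rho$ on $X$. So $\mu$ is a global certificate. $\square$

Games with a unique correlated equilibrium form an open set (Viossat, 2008). They include all two-player zero-sum games with a unique Nash equilibrium (Forges, 1990), and so they include (11).

They also include every $2\times n$ game with a unique Nash equilibrium. To see this, let $u^*$ be the equilibrium probability of the first row, and let $d_j$ be the advantage of that row against column $j$. As $w$ ranges over the best replies to $u$, the values $w\cdot d$ form an interval, upper semicontinuous in $u$. For $u\ne u^*$, uniqueness forces this interval to omit zero, to be positive if $u=0$, and to be negative if $u=1$. So $(u-u^*)d_j<0$ for every best reply $j$ to any $u\ne u^*$. In a correlated equilibrium, let $w_j$ be the probability of column $j$, and $u_j$ the conditional probability of the first row. The row player's constraints imply $\sum_jw_j(u_j-u^*)d_j\ge0$. Hence $u_j=u^*$ whenever $w_j>0$. The distribution is then a product, and so it is the Nash equilibrium.

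# 5 Discussion

Hopkins attributed his results to the presence of two processes running at different speeds. The matrix $M=(I-K)^{-1}QJ$ shows how much this can achieve. Convergent learning has $\det(I-K)>0$, so it cannot rescue an equilibrium of index $-1$. Proposition 2 says that, with five observations, this is the only local restriction. Even the completely mixed equilibrium of the two-player $3\times3$ pure coordination game, which has index $+1$, attracts an open set of states.

There is no conflict with the impossibility theorems of Hart and Mas-Colell (2003) and Toonsi and Shamma (2025). In the first, the state is the strategy profile itself. In the second, each player adjusts in response to her own payoff vector, and stability is required of a given rest point. Here the state is a distribution of rules, agents react to observed actions, and a mixed equilibrium corresponds to a continuum of rest points. Which of those rest points are stable varies with the game.

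The results have limits. When rules use several observations, we have not shown that every interior orbit starting in $L$ is proper. Selection may carry the population towards states at which learning fails to settle, and where it does fail, fitness as defined here has no meaning. So we do not claim convergence from every initial state in every game. The open sets in Proposition 2 depend on the game and may be small. Our discrete time results require large $C$, which Hopkins's argument for the exact Shapley matrix does not. It remains open whether fewer than five observations suffice for Proposition 2, and whether the observation of peers can be dispensed with.
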